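# The Convex Hull of a Random Curve: Identifying Markov and Gaussian Models from the ACH Depth under Support and Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area of the convex hull (ACH) depth was designed to react to changes in the shape of functional data, yet it retains nothing of a curve except the convex hull of its graph. We prove that this suffices to identify the whole distribution within large nonparametric classes. Consider two continuous, time-inhomogeneous Feller processes, one of which has paths of locally infinite variation and has in its support every curve with some given terminal value. If their ACH depths coincide, so do their laws. As a consequence, among uniformly elliptic scalar diffusions with bounded Hölder coefficients, the depth determines the initial law, the drift and the volatility. It also determines the mean and covariance among Gaussian laws whose Cameron–Martin space is generated by strictly convex functions. This class includes stationary processes whose spectrum has a finite accumulation point, and fractional Brownian motions, with arbitrary continuous trends. A consistent two-sample test follows. Counter-examples show that both a structural and a non-degeneracy assumption are needed.

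## 1 Introduction

A statistical depth summarizes a distribution by a function measuring the centrality of each possible observation. A procedure based on that function can only detect the changes that affect it, so it matters whether the depth determines the distribution. The halfspace depth does not, even in finite dimension (Nagy, 2021). For curves, the integrated depths of Fraiman and Muniz (2001) depend on one-dimensional marginals only and miss every change of temporal dependence. Wynne and Nagy (2025) proved that suitable $h$-depths determine all laws on a Hilbert space, but a depth that is continuous for the $L^2$ distance hardly reacts to a narrow spike.

Staerman, Mozharovskyi and Clémençon (2020) introduced the ACH depth to address the lack of sensitivity of existing depths to isolated and shape anomalies, and supported it by experiments. Its response to a large spike is clear from its definition. Its response to shape is much less so, because the hull discards almost all of a rough curve. The hull of a Brownian graph has only finitely many vertices over each compact subinterval of $(0,1)$, and a given interior time is almost surely not one of them (Groeneboom, 1983). It is therefore not clear that the depth determines even the law of $X_{1/2}$.

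We show that, under the support and regularity conditions stated in Section 3, the ACH depth determines the entire law among Markov processes and among Gaussian processes. The main result, Theorem 3.1, is an inverse theorem for convex hulls of Markov paths. It requires the Feller property, infinite variation and a large support, but no time homogeneity, generator or transition density. Its proof rests on the observation that conditioning the hull to have a very steep supporting line near a given point restarts the process from that point.

Earlier work on convex minorants mostly goes in the direct sense, from the process to the minorant. See Groeneboom (1983) for Brownian motion, Bass (1984) for Markov processes, and Pitman and Uribe Bravo (2012) for Lévy processes. For the last class the inverse problem is immediate, since the hull displays $X_1$. The closest inverse results we know of recover a random walk from its trace on a half-line (Kwaśnicki, 2020) and a Markov process, up to a time change, from all its hitting distributions (Blumenthal, Getoor and McKean, 1962). Here the dynamics vary freely with time, a single initial law is available, and hitting positions are hidden inside the hull. We borrow from the latter work the idea of passing through hitting distributions, and we use Millar's (1978) decomposition at the minimum. Our treatment of trends adapts the inversion of choice probabilities known in econometrics (Hotz and Miller, 1993).

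Section 2 fixes the notation and defines the models. Section 3 states the results, Section 4 gives examples and counter-examples, and Section 5 concludes. Proofs are collected in the Supplementary Material.

## 2 Background and Preliminaries

Throughout, $\mathcal C=\mathcal C([0,1])$ carries the supremum norm and $\lambda$ is Lebesgue measure on the plane. The convex hull of $A\cup B$ is written $A\vee B$. A *line* is an affine function of time, identified with its graph.

### 2.1 The ACH Depth

Let $K(x)$ be the convex hull of the graph of $x\in\mathcal C$. For $J\ge1$ and independent curves $X^1,\dots,X^J$ with law $P$, put $K_J=K(X^1)\vee\dots\vee K(X^J)$. The ACH depth and its averaged version are

$$
D_J(x,P)=\mathbb E\left[\frac{\lambda(K_J)}{\lambda(K_J\vee K(x))}\right],\qquad \bar D_J=\frac1J\sum_{j=1}^JD_j .
$$

We evaluate them only at non-affine curves, so the denominator is positive. We say that $P$ and $Q$ *have the same ACH depth* if $D_J(\cdot,P)=D_J(\cdot,Q)$, or $\bar D_J(\cdot,P)=\bar D_J(\cdot,Q)$, for one value of $J$.

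The set $K(x)$ lies between the greatest convex minorant $\check x$ and the least concave majorant $\hat x$. Both agree with $x$ at times $0$ and $1$. Define

$$
M_\theta(x)=\min_{t\in[0,1]}(x_t-\theta t),\qquad\theta\in\mathbb R .
$$

The function $\theta\mapsto M_\theta(x)$ is concave and Lipschitz, and it carries the same information as $\check x$. If $t$ is a minimizer, then $-t$ is a supergradient at $\theta$. The first and last minimizers are given by the one-sided derivatives, so they are functions of $\check x$. The same facts hold on any interval $[s,1]$.

### 2.2 Markov and Gaussian Laws

Let $X$ be the coordinate process, $(\mathcal F_t)$ its filtration and $Z_t=(t,X_t)$. We write $X^{[r]}$ for the curve $t\mapsto X_{\max(t,r)}$.

**Definition 2.1.** A law $P$ on $\mathcal C$ is a *Feller law* if $P=\int P_{(0,y)}\,\alpha(dy)$ for some initial law $\alpha$ and some family of laws $P_z$, indexed by $z=(s,y)\in[0,1)\times\mathbb R$, such that:

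- $P_z$-almost surely, $X_t=y$ for $t\le s$;
- for $s\le t<1$, the $P_z$-conditional law of $X^{[t]}$ given $\mathcal F_t$ is $P_{Z_t}$;
- the map $z\mapsto P_z$ is weakly continuous.

It is *rough* if, under every $P_z$, the path almost surely has infinite variation on $[s,t]$ for all $t>s$.

Such a family has the strong Markov property, by the usual approximation of stopping times from above. No continuity is required at $s=1$, so the terminal value may be fixed.

**Definition 2.2.** A Gaussian law on $\mathcal C$ is *convexly generated* if its Cameron–Martin space $H$ contains strictly convex functions and their linear span is dense in $H$.

This condition involves the covariance only, and it does not require smooth paths. It holds whenever the $C^2$ elements of $H$ are dense in $H$ and one of them satisfies $f_0''\ge1$. Indeed, every such element can be written $f=(f+rf_0)-rf_0$ with $r$ large.

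## 3 What the Area of the Convex Hull Determines

An elementary finite-difference argument first reduces the problem to one about random convex sets.

**Proposition 3.1.** *Suppose that $P$ gives no mass to the affine functions. Then $P$ and $Q$ have the same ACH depth if and only if $K(X)$ has the same law under $P$ and $Q$.*

The substance of the following results is the passage from the hull back to the curve.

### 3.1 Markov Curves

**Theorem 3.1.** *Let $P$ be a rough Feller law whose support contains $\{x\in\mathcal C:x_1=c\}$ for some $c\in\mathbb R$. Let $Q$ be any Feller law. If $P$ and $Q$ have the same ACH depth, then $P=Q$. The same conclusion holds if the assumptions are satisfied by the time reversals of $P$ and $Q$.*

Time reversal covers processes started from a fixed point, and gives the next statement.

**Corollary 3.1.** *Consider the laws of the diffusions*

$$
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0\sim\alpha,
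$$

*where $\alpha$ is arbitrary, $b$ and $\sigma$ are bounded and Hölder continuous on $[0,1]\times\mathbb R$, and $\inf\sigma>0$. Two such laws with the same ACH depth have the same $\alpha$, $b$ and $\sigma$.*

### 3.2 Trends and Gaussian Curves

Deterministic changes are detected without any Markov, Gaussian or moment assumption.

**Theorem 3.2.** *Let $X$ be a random curve that is almost surely not affine. Suppose that its support contains $x^0+rf$ for all $r>0$, where $x^0\in\mathcal C$ and $f\in\mathcal C$ is strictly convex. If $w\in\mathcal C$ and the laws of $X$ and $X+w$ have the same ACH depth, then $w=0$.*

**Theorem 3.3.** *Let $P$ and $Q$ be Gaussian laws on $\mathcal C$, with $P$ convexly generated. Assume either that $Q$ is convexly generated or that $P$ is centered. If $P$ and $Q$ have the same ACH depth, then $P=Q$.*

To describe a concrete class, let $Y$ be a continuous centered Gaussian process with covariance $\int e_s(\xi)\overline{e_t(\xi)}\,F(d\xi)$, where $F$ is a symmetric spectral measure. Here $e_t(\xi)=e^{it\xi}$ in the stationary case, and $e_t(\xi)=e^{it\xi}-1$ in the case of stationary increments.

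**Corollary 3.2.** *Consider the laws of the processes $m(t)+v(t)Y_{\gamma(t)}$, where the support of $F$ has a finite accumulation point, $m$ is continuous, $v$ is positive and $C^2$, and $\gamma$ is an increasing $C^2$ diffeomorphism of $[0,1]$. All these laws are convexly generated. Hence any two of them with the same ACH depth are equal.*

### 3.3 On Statistical Issues

Take two independent samples of $n\ge J$ fully observed curves, from $P$ and $Q$. Let $D_{J,n}$ and $D'_{J,n}$ be the corresponding $U$-statistic estimators of the depth. Fix a dense sequence $(x^k)_{k\ge1}$ of non-affine curves and put

$$
\Delta_n=\sum_{k\ge1}2^{-k}\,\bigl|D_{J,n}(x^k)-D'_{J,n}(x^k)\bigr| .
$$

Let $\Delta$ be the same sum for the population depths. A $U$-statistic of degree $J$ with kernel in $[0,1]$ has variance at most $J/(4n)$. Hence $\mathbb E|\Delta_n-\Delta|\le\sqrt{J/(2n)}$.

By Markov's inequality, rejecting $P=Q$ when $\Delta_n>\varepsilon^{-1}\sqrt{J/(2n)}$ gives a test of level at most $\varepsilon$, whatever the common law. The depth is continuous at non-affine curves, so $\Delta>0$ for every pair $P\ne Q$ covered by the results above. The power of the test tends to one against each such pair.

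## 4 Examples and Counter-examples

**A pure change of shape.** Let $Y$ be a stationary Ornstein–Uhlenbeck process and $X_t=Y_{\gamma(t)}$, with $\gamma$ as in Corollary 3.2. The one-dimensional marginals do not depend on $\gamma$, so neither does any depth computed from them. Nor does the joint law of $(X_0,X_1,\min X,\max X)$. The ACH depth determines the covariance, and therefore $\gamma$.

**Some structure is needed on both laws.** Let $I=[2/5,3/5]$. Suppose that $|x|\le1$ on $I$ and that the hull of the graph of $x$ outside the interior of $I$ contains $I\times[-1,1]$. Define $Tx$ by replacing $x$ on $I$ with the average of $x$ and its chord. For all other curves, put $Tx=x$. Then $K(Tx)=K(x)$.

Let $P$ be Wiener measure. The map $T$ never increases the distance to the chord on $I$, and decreases it with positive probability. Thus $Q=(P+P\circ T^{-1})/2$ differs from $P$. It has the same ACH depth and the same support, and its paths have infinite variation.

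**Some non-degeneracy is needed.** Choose $f$ with $Tf\ne f$. The Dirac masses at $f$ and $Tf$ are distinct Feller laws with the same depth. If $\xi$ is standard normal, then $\xi f$ and $\xi\,Tf$ have distinct centered Gaussian laws with the same depth.

## 5 Conclusion

Although a hull reveals little of an individual curve, the ACH depth of any single degree separates the laws within the Markov and Gaussian classes of Section 3. In these classes, every change of shape in the population changes the depth.

The results are qualitative: the proofs use rare hulls and give no rate for recovering the model. Theorem 3.1 needs one endpoint whose law is unbounded in both directions. It therefore leaves out positive processes, such as geometric Brownian motion, and bridges pinned at both ends. We also do not know whether full support alone suffices in Theorem 3.3.

## References

Bass, R. F. (1984). Markov processes and convex minorants. *Séminaire de Probabilités XVIII*, Lecture Notes in Mathematics 1059.

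Blumenthal, R. M., Getoor, R. K., and McKean, H. P. (1962). Markov processes with identical hitting distributions. *Illinois Journal of Mathematics*, 6.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Deuschel, J.-D. and Stroock, D. W. (1989). *Large Deviations*. Academic Press.

Fraiman, R. and Muniz, G. (2001). Trimmed means for functional data. *Test*, 10.

Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Annals of Probability*, 11.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56.

Hotz, V. J. and Miller, R. A. (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 60.

Kwaśnicki, M. (2020). Random walks are determined by their trace on the positive half-line. *Annales Henri Lebesgue*, 3.

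Millar, P. W. (1978). A path decomposition for Markov processes. *Annals of Probability*, 6.

Nagy, S. (2021). Halfspace depth does not characterize probability distributions. *Statistical Papers*, 62.

Pitman, J. and Uribe Bravo, G. (2012). The convex minorant of a Lévy process. *Annals of Probability*, 40.

Staerman, G., Mozharovskyi, P., and Clémençon, S. (2020). The area of the convex hull of sampled curves: a robust functional statistical depth measure. *AISTATS*; arXiv:1910.04085.

Stroock, D. W. and Varadhan, S. R. S. (1972). On the support of diffusion processes with applications to the strong maximum principle. *Proceedings of the Sixth Berkeley Symposium*, vol. III.

Wynne, G. and Nagy, S. (2025). Statistical depth meets machine learning: kernel mean embeddings and depth in functional data analysis. *International Statistical Review*, 93.

# Supplementary Material

## A Technical Proofs

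The auxiliary results used for Theorem 3.1 are gathered in Section A.7.

### A.1 Proof of Proposition 3.1

The depth clearly depends only on the law of the hull. For the converse, let $\mathcal K$ be the set of compact convex subsets of $[0,1]\times\mathbb R$ that meet both lines $t=0$ and $t=1$. Let $\nu$ be the law of $K_J$, or the average of the laws of $K_1,\dots,K_J$ in the case of $\bar D_J$. For $L\in\mathcal K$ with positive area, put

$$
\Psi(L)=\int\frac{\lambda(K)}{\lambda(K\vee L)}\,\nu(dK).
$$

Every such $L$ is a Hausdorff limit of hulls of graphs: join finitely many points of $L$ with distinct abscissae by a broken line. By dominated convergence, the depth determines $\Psi$.

Let $L$ be a polygon of positive area, whose non-vertical edges $e_1,\dots,e_k$ have horizontal widths $w_1,\dots,w_k$. Move the midpoint of $e_i$ vertically outward by $\eta$ and call the result $p_i$. For $S\subset\{1,\dots,k\}$, set $L_S=L\vee\{p_i:i\in S\}$. When $\eta$ is small, every segment $[p_i,p_j]$ with $i\neq j$ meets $L$.

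Fix $K\in\mathcal K$ and let $G=K\vee L$. We make two observations.

- The set $K\vee L_S$ is the union of $G$ and the sets $G\vee\{p_i\}$, $i\in S$. Indeed, in a convex combination involving both $p_i$ and $p_j$, one of the two can be eliminated using a point of $G\cap[p_i,p_j]$.
- The caps $(G\vee\{p_i\})\setminus G$ are disjoint. A line strictly separating a common point of two caps from $G$ would also separate $[p_i,p_j]$ from $G$.

Thus $\lambda(K\vee L_S)=\lambda(G)+\sum_{i\in S}a_i$, where $a_i$ is the area of the $i$-th cap. We have $a_i\le\eta$, because adding $p_i$ lengthens each vertical section by at most $\eta$. It follows that

$$
\sum_S\frac{(-1)^{|S|}}{\lambda(K\vee L_S)}
=k!\int_{\prod_i[0,a_i]}\Bigl(\lambda(G)+\sum_iu_i\Bigr)^{-k-1}du .
$$

If $K\subset L$, then $a_i=\eta w_i/2$ for small $\eta$. Otherwise $K$ has a point strictly beyond the line of some edge $e_i$. The triangle formed by this point and $e_i$ contains $p_i$ for small $\eta$, so $a_i=0$. After multiplication by $\lambda(K)\eta^{-k}$, the display is bounded by $k!\,\lambda(L)^{-k}$. Dominated convergence gives

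$$
\lim_{\eta\to0}\eta^{-k}\sum_S(-1)^{|S|}\Psi(L_S)
=\frac{k!\,\prod_i(w_i/2)}{\lambda(L)^{k+1}}\int_{\{K\subset L\}}\lambda(K)\,\nu(dK).
$$

By taking decreasing limits of polygons, the last integral is determined for every $L\in\mathcal K$. The events $\{K\subset L\}$, together with the empty set, form a $\pi$-system. They generate the Borel $\sigma$-field, and an increasing sequence of them, each of finite $\lambda(K)\nu(dK)$-measure, exhausts $\mathcal K$. Hence the depth determines $\nu$ on $\{\lambda(K)>0\}$.

This set has full measure for $P$, and therefore for $Q$. Finally, $\nu\{K\subset L\}$ equals $\pi^J$ or $J^{-1}\sum_{j\le J}\pi^j$, where $\pi=\mathbb P(K(X)\subset L)$. Both expressions are strictly increasing in $\pi$, and the same $\pi$-system identifies the law of $K(X)$. ∎

### A.2 Proof of Theorem 3.1

Reversing time reflects the hull, so it is enough to prove the first assertion. By Proposition 3.1, $K(X)$ has the same law under $P$ and $Q$. Call a point $z=(s,y)$ *interior* if $0<s<1$. Under $P_z$ and $Q_z$, minima and minorants are taken over $[s,1]$.

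#### A.2.1 Restarting the process

*Claim. For every interior point $z_0=(s_0,y_0)$, the convex minorant has the same law under $P_{z_0}$ and $Q_{z_0}$.*

Let $\tau_n$ be the first minimizer of $X_t+nt$ on $[0,1]$, and put

$$
E_n=\{|Z_{\tau_n}-z_0|<1/n\}.
$$

This event is determined by the hull. For large $n$ we have $c+n>y_0+ns_0$. There is then a curve $x$ through $z_0$, ending at $c$, for which $x_t+nt$ has the unique minimizer $s_0$. A neighborhood of $x$ lies in $E_n$, so $Q(E_n)=P(E_n)>0$.

We show that

$$
\text{the law of }X^{[\tau_n]}\text{ under }P(\,\cdot\mid E_n)\text{ converges weakly to }P_{z_0}. \tag{1}
$$

Let $\tau_n'=2^{-k}\lceil2^k\tau_n\rceil$. Choose $k=k(n)$ so that $2^{-k}\le1/n$ and, with conditional probability at least $1-1/n$,

$$
|Z_t-Z_{\tau_n}|\le1/n\quad\text{for all }t\in[\tau_n,\tau_n'].
$$

For a time $t$ of this dyadic grid, let $\ell_t$ be the highest line of slope $-n$ lying below the path on $[0,t]$. This line is $\mathcal F_t$-measurable. The event $E_n\cap\{\tau_n'=t\}$ is the intersection of an event of $\mathcal F_t$ with $\{X\ge\ell_t\text{ on }[t,1]\}$.

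By the Markov property, the conditional law of $X^{[\tau_n']}$ given $E_n$ is therefore a mixture of laws $P_z(\,\cdot\mid X\ge\ell)$. In this mixture $\ell$ has slope $-n$, and $z=Z_{\tau_n'}$ tends to $z_0$ in probability. Lemma A.2 now gives (1). That lemma uses only the Feller property, so (1) also holds for $Q$.

For $\theta>-n$, the minimum of $X_t-\theta t$ over $[0,1]$ is attained in $[\tau_n,1]$. Fix $\theta_1,\dots,\theta_j$. By (1), the conditional law of $(M_{\theta_i}(X))_{i\le j}$ given $E_n$ converges to the $P_{z_0}$-law of

$$
\Bigl(\min_{t\in[s_0,1]}(X_t-\theta_it)\Bigr)_{i\le j},
$$

and likewise for $Q$. These conditional laws depend only on the law of the hull. The two limits are therefore equal, which proves the claim.

#### A.2.2 From minima to first passages

*Claim. Let $\ell$ be a line with $\ell(1)<c$, let $z$ be an interior point strictly above $\ell$, and let $T$ be the hitting time of $\ell$. Then the measures*

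$$
\mu=P_z(Z_T\in\cdot\,,\ T<1),\qquad \mu'=Q_z(Z_T\in\cdot\,,\ T<1)
$$

*are equal.*

Put $Y_t=X_t-\ell(t)$ and let $\tau$ be the last minimizer of $Y$. By A.2.1, the kernel

$$
U(z',\cdot)=P_{z'}(Z_\tau\in\cdot)=Q_{z'}(Z_\tau\in\cdot)
$$

is common to both families at interior points $z'$.

The event $\{T<1\}$ occurs exactly when the minorant meets $\ell$ before time $1$. On this event, $\tau$ is also the last minimizer of the path after $T$. The strong Markov property and A.2.1 give

$$
\mu U=P_z(Z_\tau\in\cdot\,,\,T<1)=Q_z(Z_\tau\in\cdot\,,\,T<1)=\mu'U .
$$

It remains to cancel $U$. From here on, only the family $(P_z)$ is used.

Suppose that $\nu=\mu-\mu'$ is nonzero, with Jordan decomposition $\nu^+-\nu^-$. Start the process from the normalized measure $|\nu|$, and let $\epsilon=\pm1$ be the value of $d\nu/d|\nu|$ at the starting point. The identity $\nu U=0$ says that $\mathbb E[\epsilon\mid Z_\tau]=0$.

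Extend $Y$ beyond time $1$ by $Y_t=Y_1+t-1$. Then $(t,Y_t)$ is a time-homogeneous, continuous strong Markov process. By Theorem A.3, the starting point and the path after $\tau$ are conditionally independent given $Z_\tau$. Hence $\mathbb E[\epsilon\,\Phi]=0$ for every bounded function $\Phi$ of $(\tau,X^{[\tau]})$. In other words,

$$
(\tau,X^{[\tau]})\text{ has the same distribution under }P_{\nu^+}\text{ and }P_{\nu^-}, \tag{2}
$$

where $P_{\nu^\pm}=\int P_{z'}\,\nu^\pm(dz')$.

Fix $a>0$. Let $S_1$ be the first time at which $Y$ exceeds its running minimum by $a$. Let $S_{k+1}$ be the first such time after $Y$ has returned to its running minimum following $S_k$. By continuity, only finitely many of these times occur before time $1$. Define

$$
\Sigma^\pm=\sum_{k\ge1}P_{\nu^\pm}(Z_{S_k}\in\cdot\,,\ S_k<1),
\qquad h(z')=P_{z'}\bigl(Y_t>Y_{s'}-a\text{ for all }t\in[s',1]\bigr),
$$

where $s'$ is the time coordinate of $z'$.

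The process starts on $\ell$, so its running minimum $Y_{S_k}-a$ is at most $0$. The line $\ell+Y_{S_k}-a$ therefore passes strictly below both $Z_{S_k}$ and $(1,c)$. By Lemma A.1(iii), $h>0$ almost everywhere for $\Sigma^\pm$.

Let $S^*$ be the first time after $\tau$ at which $Y=Y_\tau+a$. The event $\{S^*<1\}$ is the disjoint union over $k$ of the events that $S_k<1$ and $Y$ never returns to its running minimum after $S_k$. On the $k$-th of these events, $S^*=S_k$. The strong Markov property gives

$$
h(z')\,\Sigma^\pm(dz')=P_{\nu^\pm}(Z_{S^*}\in dz',\ S^*<1).
$$

By (2), the right-hand side does not depend on the sign. Dividing by $h$ shows that $\Sigma^+=\Sigma^-$ and that this measure is $\sigma$-finite.

At time $S_k$, the running minimum is a function of $Z_{S_k}$. The law of $Z_{S_{k+1}}$ on $\{S_{k+1}<1\}$, given the past up to $S_k$, is thus $R(Z_{S_k},\cdot)$ for a kernel $R$ that depends neither on $k$ nor on the initial measure. Hence

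$$
\Sigma^\pm=P_{\nu^\pm}(Z_{S_1}\in\cdot\,,\ S_1<1)+\Sigma^\pm R .
$$

Subtracting on sets of finite $\Sigma^\pm$-measure, we obtain

$$
P_{\nu^+}(Z_{S_1}\in\cdot\,,\,S_1<1)=P_{\nu^-}(Z_{S_1}\in\cdot\,,\,S_1<1).
$$

By roughness, $Y$ is almost surely not monotone on any initial interval. So $S_1$ tends to the starting time as $a\to0$. Taking weak limits gives $\nu^+=\nu^-$, a contradiction. This proves the claim.

Applying A.2.1 and A.2.2 to $-X$ gives the same conclusion for lines with $\ell(1)>c$ and interior starting points strictly below them.

#### A.2.3 From first passages to paths

Fix $\varepsilon>0$ and an interior point $z=(s,y)$. Let $\ell_z$ be the line through $z$ and $(1,c)$. Let $H_-$ be the kernel giving the position at which $\ell_z-\varepsilon$ is hit from above before time $1$. Define $H_+$ likewise for $\ell_z+\varepsilon$, hit from below. By A.2.2, these kernels are the same for both families.

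Starting from $z$, let $\kappa_-$ and $\kappa_+$ be the distributions of the first exit from the strip between these lines, before time $1$, through its lower and upper sides. For either family, the strong Markov property gives

$$
H_-(z,\cdot)=\kappa_-+\kappa_+H_-,\qquad H_+(z,\cdot)=\kappa_++\kappa_-H_+ .
$$

The differences $\delta_\pm=\kappa_\pm^P-\kappa_\pm^Q$ thus satisfy $\delta_-=-\delta_+H_-$ and $\delta_+=-\delta_-H_+$. Consequently $\delta_-=\delta_-(H_+H_-)^n$ for every $n$. A continuous path crosses the strip finitely often, so $(H_+H_-)^n1\to0$ pointwise. Dominated convergence gives $\delta_-=0$, and then $\delta_+=0$.

Repeat the construction from each exit point, each time using the line joining that point to $(1,c)$. This produces a possibly finite chain $z_k=Z_{T_k}$, with $z_0=z$, which has the same law under $P_z$ and $Q_z$. If there is no exit before time $1$, put $T_{k+1}=1$ and stop.

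The times $T_k$ cannot accumulate before time $1$. If they did, the slopes of the lines $\ell_{z_k}$ would stay bounded, and the equalities $|X_{T_{k+1}}-\ell_{z_k}(T_{k+1})|=\varepsilon$ would contradict continuity.

The function equal to $\ell_{z_k}$ on $[T_k,T_{k+1})$ is therefore defined on all of $[s,1)$. It is determined by the chain and lies within $\varepsilon$ of $X$. Letting $\varepsilon\to0$ shows that the finite-dimensional distributions agree, so $P_z=Q_z$ at every interior point.

Weak continuity extends this equality to $s=0$. The initial laws agree because $X_0$ is a function of the hull. Hence $P=Q$. ∎

### A.3 Proof of Corollary 3.1

We use two classical facts about these diffusions.

- There is a transition density $p(s,x;t,y)$ that is continuous and positive for $s<t$. It is bounded by a constant times the transition density of a Brownian motion with a suitable variance parameter (Friedman, 1964).
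- The support of the law started from $x$ consists of all continuous curves starting from $x$ (Stroock and Varadhan, 1972).

For $z=(t,y)$ with $t>0$, put $\rho(z)=\int p(0,x;z)\,\alpha(dx)$. This function is positive and continuous. Define a law $\mathsf B_z$ by requiring that $X=y$ on $[t,1]$ and that, for each $r<t$, it have density $p(r,X_r;z)/\rho(z)$ with respect to $P$ on $\mathcal F_r$. These requirements are consistent by the Chapman–Kolmogorov equation.

Let $0\le u<v\le t$. Bounding each of the at most three transition densities involved by a Gaussian density, and using the fourth moment of a Brownian bridge, we get

$$
\mathbb E_{\mathsf B_z}|X_v-X_u|^4
\le C\,(v-u)^2\int(1+|y-x|^4)\,e^{-|y-x|^2/C}\,\alpha(dx)\le C'(v-u)^2 .
$$

The constants are locally uniform in $z\in(0,1]\times\mathbb R$. By Kolmogorov's criterion, $\mathsf B_z$ is a law on $\mathcal C$, and these laws are locally tight in $z$.

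If $z_n\to z$, the densities on each $\mathcal F_r$ with $r<t$ converge boundedly. Every limit point of $\mathsf B_{z_n}$ is carried by curves constant on $[t,1]$, and hence equals $\mathsf B_z$. So $z\mapsto\mathsf B_z$ is weakly continuous.

The product form of the finite-dimensional distributions shows that, under $\mathsf B_z$, the path on $[0,r]$ given the path on $[r,1]$ is distributed as under $\mathsf B_{Z_r}$. Moreover $P=\int\mathsf B_{(1,y)}\,\rho(1,y)\,dy$. The time reversal of $P$ is therefore a Feller law.

It is rough, because $\mathsf B_z\ll P$ on $\mathcal F_r$ for $r<t$, and $P$-almost every path has positive quadratic variation on every interval. Its support contains all curves ending at $c$, for any $c$ in the support of $\alpha$.

Theorem 3.1 shows that the two laws are equal. Their quadratic variations and drifts then agree along paths. Since $\rho>0$ and the coefficients are continuous, the coefficients agree everywhere. ∎

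### A.4 Proof of Theorem 3.2

By Proposition 3.1, $X$ and $X+w$ have hulls with the same law. In particular $X_0+w_0$ has the law of $X_0$, so $w_0=0$.

Let $\tau_\theta(x)$ be the first minimizer of $x_t-\theta t$. Evaluating each function at the minimizer of the other gives

$$
w(\tau_\theta(X+w))\le M_\theta(X+w)-M_\theta(X)\le w(\tau_\theta(X)).
$$

The outer terms are bounded and have the same law, so both inequalities are almost surely equalities. Thus, almost surely and for all rational $\theta$, the time $\tau_\theta(X)$ also minimizes $X_t+w_t-\theta t$.

The concave functions $\theta\mapsto M_\theta(X)$ and $\theta\mapsto M_\theta(X+w)$ then share a supergradient at every rational point, so they differ by a constant. Letting $\theta\to-\infty$ shows that this constant is $w_0=0$. Hence $x$ and $x+w$ have the same convex minorant for almost every $x$. By continuity, this holds for every $x$ in the support.

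For any $g\in\mathcal C$ and $t\in(0,1)$,

$$
(g+rf)^{\vee}(t)-rf(t)\longrightarrow g(t)\qquad(r\to\infty), \tag{3}
$$

where $(\cdot)^\vee$ denotes the convex minorant. The left-hand side is at most $g(t)$. For the lower bound, let $\ell$ be a supporting line of $f$ at $t$. By strict convexity, $f-\ell$ is bounded away from zero outside any neighborhood of $t$. So, for each $\varepsilon>0$, the line $g(t)-\varepsilon+r\ell$ lies below $g+rf$ when $r$ is large.

Applying (3) to $g=x^0$ and $g=x^0+w$ gives $w=0$. ∎

### A.5 Proof of Theorem 3.3

Let $m,m'$ be the means of $P,Q$, and let $H,H'$ be their Cameron–Martin spaces. The functional $x_0-2x_{1/2}+x_1$ is nonzero on a strictly convex element of $H$. It thus has positive variance under $P$, and $P$ gives no mass to affine functions. By Proposition 3.1, $\check X$ has the same law under $P$ and $Q$.

Under $P$, the variables $\varepsilon X$ satisfy a large deviation principle in $\mathcal C$ with speed $\varepsilon^{-2}$. The good rate function is $\frac12\|g\|_H^2$, taken to be infinite outside $H$ (Deuschel and Stroock, 1989). The mean plays no role, since $\varepsilon m\to0$.

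The map $g\mapsto\check g$ is continuous and positively homogeneous. The contraction principle and the uniqueness of rate functions give, for every convex $f\in\mathcal C$,

$$
\inf\{\|g\|_H:\check g=f\}=\inf\{\|g\|_{H'}:\check g=f\}.
$$

The function $\check g$ is affine on every interval on which $g>\check g$. So if $f$ is strictly convex, $\check g=f$ forces $g=f$. It follows that $\|f\|_H=\|f\|_{H'}$ for all strictly convex $f$.

Sums of strictly convex functions are strictly convex. By polarization, the two inner products agree on the span of the strictly convex elements of $H$. This span is dense in $H$, and both spaces embed continuously in $\mathcal C$. Hence $H$ is a closed subspace of $H'$, with the same norm.

**The case where $Q$ is convexly generated.** By symmetry $H=H'$, so the covariances agree and $Q$ is the translate of $P$ by $m'-m$. The support of $P$ contains $m+H$. Theorem 3.2 gives $m=m'$.

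**The case where $P$ is centered.** Extend an orthonormal basis of $H$ to one of $H'$. The series representation of Gaussian measures (Bogachev, 1998) shows that $Q$ is the law of $X+W$, where $X\sim P$ and $W$ is an independent Gaussian curve.

The area $N(x)=\lambda(K(x))=\int_0^1(\hat x-\check x)$ is a continuous seminorm that vanishes exactly on affine functions. Since $X$ is symmetric and $\mathbb EN(X+W)=\mathbb EN(X)$,

$$
\mathbb E\bigl[N(X+W)+N(X-W)-2N(X)\bigr]=0 .
$$

The integrand is continuous and nonnegative, so it vanishes on the product of the supports of $X$ and $W$. Taking $X=0$ shows that $W$ is almost surely affine.

For $t\in\{0,1\}$, the variable $X_t+W_t$ has the law of $X_t$. Comparing means and variances gives $W_0=W_1=0$, and so $W=0$. ∎

### A.6 Proof of Corollary 3.2

The Cameron–Martin space of $Y$ on $[0,1]$ is the image of $\{g\in L^2(F):g(-\xi)=\overline{g(\xi)}\}$ under the bounded map $g\mapsto\int e_\cdot(\xi)g(\xi)F(d\xi)$. Take $g$ bounded with compact support, avoiding $0$ in the case of stationary increments. This gives a dense subspace $H_0$ of smooth functions.

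Let $u$ be a continuous linear form on $C^2([0,1])$ that vanishes on $H_0$. The entire function $\xi\mapsto u(e_\cdot(\xi))$ vanishes on the support of $F$, and hence identically. Differentiating at $\xi=0$ gives $u(t^k)=0$ for all $k\ge1$. By the Hahn–Banach theorem, the $C^2$ closure of $H_0$ contains every $C^2$ function vanishing at $0$.

The map $f\mapsto v\cdot(f\circ\gamma)$ is an automorphism of $C^2([0,1])$ that preserves the condition $f(0)=0$. It sends $H_0$ onto a dense subspace of the Cameron–Martin space of $m+vY_\gamma$. This subspace approximates $t^2$ in the $C^2$ norm, so it contains a function with $f_0''\ge1$. The criterion following Definition 2.2 applies. ∎

### A.7 Technical requirements

Let $(P_z)$ be a family as in Definition 2.1. Under $P_{(s,y)}$, the events $\{X\ge\ell\}$ and $\{X>\ell\}$ refer to the interval $[s,1]$.

**Lemma A.1.**

*(i) If $y\le y'$, then $P_{(s,y)}$ and $P_{(s,y')}$ can be coupled so that the first path stays below the second.*

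*(ii) Under $P_{(s,y)}$, the events $\{X\ge\ell\}$ and $\{X\ge r\text{ on }[s,t]\}$ are nonnegatively correlated, for every line $\ell$, level $r$ and time $t\in[s,1]$.*

*(iii) Suppose that the support of $P$ contains all curves ending at $c$. If $0<s<1$, $\ell(s)<y$ and $\ell(1)<c$, then $P_{(s,y)}(X>\ell)>0$.*

**Proof.** (i) Run two independent paths until they meet, and let them coincide afterwards. The strong Markov property gives the correct marginals, and continuity preserves the order.

(ii) Generate the values at finitely many times successively, by applying conditional quantile functions to independent uniform variables. By (i), each value is a nondecreasing function of these variables. Harris' (1960) inequality states that increasing events of independent variables are nonnegatively correlated. This proves the assertion on a finite grid. Refining the grid gives the general case, since the inequalities are non-strict and the paths are continuous.

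(iii) The set $\{X_s<y,\ X>\ell\text{ on }[s,1]\}$ is open and contains a curve ending at $c$. It therefore has positive $P$-measure. By the Markov property, $P_{(s,y')}(X>\ell)>0$ for some $y'<y$. Now apply (i). ∎

Write $P_z^\ell=P_z(\,\cdot\mid X\ge\ell)$ whenever the conditioning event has positive probability.

**Lemma A.2.** *Let $z_n\to z_0\in(0,1)\times\mathbb R$. Let $\ell_n$ be lines with slopes $\theta_n\to-\infty$ and $P_{z_n}(X\ge\ell_n)>0$. Then $P_{z_n}^{\ell_n}\to P_{z_0}$ weakly.*

Since the sequences are arbitrary, the convergence is uniform over all starting points close to $z_0$ and all sufficiently steep lines for which the conditioning is defined.

**Proof.** Write $z_n=(s_n,y_n)$ and note that $\ell_n(s_n)\le y_n$. Fix $\delta>0$ so small that the closed square $O$, with center $z_0$ and half-side $2\delta$, lies in $(0,1)\times\mathbb R$. The family $\{P_z:z\in O\}$ is tight.

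Put $r_n=2\delta/|\theta_n|$ and

$$
B_n=\{X\ge y_n-\delta\text{ on }[s_n,s_n+r_n]\}.
$$

Tightness gives $P_{z_n}(B_n)\to1$. By Lemma A.1(ii), we also have $P_{z_n}^{\ell_n}(B_n)\to1$, however unlikely the conditioning event may be.

Let $S$ be the first time $t\ge s_n$ at which $X_t\ge\ell_n(t)+\delta$. Since $\ell_n(s_n+r_n)\le y_n-2\delta$, the event $B_n$ is contained in

$$
G_n=\{S\le s_n+r_n,\ |X-y_n|\le\delta\text{ on }[s_n,S]\}\in\mathcal F_S .
$$

On $G_n$ we have $\|X-X^{[S]}\|_\infty\le2\delta$, and $Z_S\in O$ for large $n$. Under $P_{z_n}^{\ell_n}$, the conditional law of $X^{[S]}$ given $\mathcal F_S$ is $P_{Z_S}^{\ell_n}$ on this event.

For large $n$, all curves in a given compact subset of $\mathcal C$ satisfy

$$
x_t-x_u\ge-\delta-|\theta_n|(t-u)\qquad\text{for all }u\le t.
$$

By tightness, $P_z(X\ge\ell_n)\to1$ uniformly over the points $z\in O$ lying at least $\delta$ above $\ell_n$. So, on $G_n$, the total variation distance between $P_{Z_S}^{\ell_n}$ and $P_{Z_S}$ tends to zero uniformly. For the bounded Lipschitz distance $d$, we obtain

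$$
\limsup_n d\bigl(P_{z_n}^{\ell_n},P_{z_0}\bigr)\le2\delta+\sup_{z\in O}d(P_z,P_{z_0}).
$$

Letting $\delta\to0$ completes the proof. ∎

The last tool is the continuous-path case of a published result.

**Theorem A.3** (Millar, 1978)**.** *Let $W$ be a time-homogeneous strong Markov process with continuous paths in a locally compact separable metric space, with any initial law. Let $f$ be a continuous real function, and suppose that $f(W)$ almost surely attains its infimum at a last time $M<\infty$. Given $W_M$, the process $(W_{M+u})_{u\ge0}$ is conditionally independent of the past up to time $M$, and in particular of $W_0$.*
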